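# A superpolynomial gap between covering and partitioning a polytope by simplices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simplicial branch-and-bound algorithm for concave minimization ends with a family of simplices that covers the feasible polytope. Covering algorithms let these simplices overlap, and partitioning algorithms do not. We show that an $n$-simplex with slightly truncated vertices is the union of $n(n+1)$ simplices spanned by its extreme points, whereas every partition of it into simplices has at least $n^{(1/8-o(1))\log_2 n}$ members. The partition may use arbitrary new vertices and need not be face to face. The same bound holds for partitions of a regular simplex into simplices of smaller diameter. For suitable concave objectives, it also holds for every partitioning algorithm that discards simplices only by the convex envelope bound. For face-to-face partitions we find the largest possible gap, up to a constant factor in the exponent: if $(\ln n)^2\le \ln M\le n$, an $n$-polytope covered by $M$ simplices needs $(\ln M)^{\Theta(n)}$ simplices in the worst case.

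**Key Words:** concave minimization, simplicial covering, simplicial partition, lower bound.

**Résumé**

Nous exhibons un polytope de dimension $n$ qui est la réunion de $n(n+1)$ simplexes, mais dont toute partition en simplexes, même avec des sommets supplémentaires, compte au moins $n^{(1/8-o(1))\log_2 n}$ éléments. Nous encadrons aussi l'écart maximal entre recouvrements et triangulations.

**Mots clés :** minimisation concave, recouvrement simplicial, partition simpliciale.

## 1 Introduction

Consider the problem

$$(CP)\qquad f^*=\min\{f(x)\mid x\in P\},$$

where $f$ is concave on $\mathbb R^n$ and $P$ is an $n$-dimensional polytope. A simplicial algorithm for (CP) refines a family of simplices until a linear programming bound allows each of them to be discarded.

The algorithm of Horst [9] and most of its descendants, such as [12, 14], keep the interiors of the simplices disjoint. Horst, Thoai and de Vries [10] allowed overlaps; see also [8]. Meyer [13] showed that overlaps lead to a simple finite algorithm in which every subdivision point is an extreme point of $P$. In Meyer's experiments, however, covering took more iterations than partitioning.

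Any such comparison depends on the two subdivision rules. The underlying question is whether overlap can achieve something that no partition can, however it is constructed. Three numbers are relevant:

- $C(P)$ is the least number of simplices spanned by extreme points of $P$ whose union is $P$.
- $D(P)$ is the least number of $n$-simplices, with arbitrary vertices and disjoint interiors, whose union is $P$. Such a family is a *partition*, or dissection.
- $T(P)$ is the least size of a face-to-face partition, or *triangulation*, again with arbitrary vertices.

Below, Brehm, De Loera and Richter-Gebert [2] found 3-polytopes for which partitions are smaller than triangulations when only extreme points are used. The work closest to ours is that of Bliss and Su [3]. They proved $C(P)\le T(P)$ and noted that no relation was known between $C(P)$ and $D(P)$.

The two usual tools do not separate these last two numbers. A volume bound for partitions is also a bound for covers, and Sperner labellings [3, 4] require a face-to-face structure. An analogous separation is known for discrete boxes [1], but its parity proof relies on their product structure.

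We prove that $D(P)$ is not bounded by any polynomial in $C(P)$ and the dimension. The example is a truncated simplex $Q_n$ with $2n+2$ facets, for which

$$C(Q_n)\le n(n+1),\qquad D(Q_n)\ge n^{(1/8-o(1))\log_2 n}.$$

Both bounds multiply under joins, so the ratio $D/C$ can also be exponential in the dimension.

For triangulations we give bounds in both directions. Every $n$-polytope with $C(P)\le M$ satisfies $T(P)\le 2M(\ln((n+1)M))^n$. When $(\ln n)^2\le\ln M\le n$, this is best possible up to a constant factor in the exponent.

These results concern the size of the final family of simplices. We do not claim that a particular subdivision rule finds the small covers.

Section 2 relates the three numbers to branch-and-bound and shows how a partition simplifies on a random face. Section 3 proves an inequality that rules out the simplified partitions. The separation is proved in Section 4. Section 5 treats triangulations, and Section 6 concludes.

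## 2 Basic constructions

Throughout, $N=n+1$, the unit vectors of $\mathbb R^N$ are $e^1,\dots,e^N$, and $\Delta$ is their convex hull. The open positive orthant of $\mathbb R^N$ is denoted by $O$. The indicator function of a set $S$ is $1_S$. Identities between functions are understood almost everywhere.

### 2.1 Fathomed simplices

For an $n$-simplex $S\subset\mathbb R^n$, let $f_S$ be the affine function that agrees with $f$ at the vertices of $S$. The convex envelope bound is

$$\alpha(S)=\min\{f_S(x)\mid x\in S\cap P\},$$

with $\alpha(S)=+\infty$ if $S\cap P=\emptyset$. Given a tolerance $\theta\ge0$, call $S$ *fathomed* if $\alpha(S)\ge f^*-\theta$. Every simplex discarded by comparing $\alpha(S)$ with an incumbent value is fathomed.

A simplex spanned by extreme points of $P$ is fathomed for every $f$. Hence some cover by $C(P)$ fathomed simplices always exists. For partitions we have the following.

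**Proposition 1** *Fix a simplex $S_0\supseteq P$, a tolerance $\theta\ge0$ and a concave function $g$ on $\mathbb R^n$. Let $f=g-\rho\,\mathrm{dist}(\cdot,P)$. If $\rho$ is large enough, every family of fathomed simplices in $S_0$ that have disjoint interiors and cover $P$ has at least $D(P)$ members.*

**Proof.** Otherwise there are such families, of a fixed size less than $D(P)$, along a sequence $\rho\to\infty$. By compactness we may assume that their vertices converge. Keep the limit simplices that are full-dimensional and meet the interior of $P$. They cover $P$ and have disjoint interiors.

Let $S$ be one of them, and take $x\in P\cap\operatorname{int}S$. The barycentric coordinates $\lambda_j$ of $x$ in the approximating simplices stay bounded away from zero. The vertices $v^j$ of those simplices satisfy

$$\min_P g-\theta\le\sum_j\lambda_j\bigl(g(v^j)-\rho\,\mathrm{dist}(v^j,P)\bigr).$$

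Since $g$ is bounded on $S_0$, all these distances tend to zero. Thus $S\subseteq P$, and we have a partition of $P$ into fewer than $D(P)$ simplices, a contradiction. □

### 2.2 The truncated simplex

For $n\ge2$, put $\varepsilon=1/(N+1)$ and

$$Q_n=\{x\in\Delta\mid x_i\le1-\varepsilon,\ i=1,\dots,N\}.$$

Its extreme points are $p^{ij}=(1-\varepsilon)e^i+\varepsilon e^j$ for $i\ne j$.

**Proposition 2** $C(Q_n)\le n(n+1)$.

**Proof.** Every point of $\Delta$ has a coordinate at least $\varepsilon$. Hence $Q_n$ is the union of the $N$ slabs $\{x\in\Delta\mid\varepsilon\le x_a\le1-\varepsilon\}$. The slab of index $a$ has vertices $p^{ia}$ and $p^{ai}$ for $i\ne a$. It is projectively equivalent to a prism over an $(n-1)$-simplex, so its staircase triangulation has $n$ simplices. □

### 2.3 The graph of a simplex

We identify a subset of $\Delta$ with the cone over it. A *cell* is a cone $S$ generated by $N$ linearly independent nonnegative vectors. It is *small* if it contains at most one unit vector.

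Since the determinant of the generators is nonzero, they can be numbered $v^1,\dots,v^N$ so that $v^i_i>0$ for all $i$. Fix such a numbering. Define linear forms $\lambda_i$ by $x=\sum_i\lambda_i(x)v^i$.

The *graph* of $S$ has nodes $1,\dots,N$, and an arc $i\to j$ whenever $j\ne i$ and $v^i_j>0$. A node with an entering arc is a *head*.

A linear form is *$k$-light* if at most $k$ of its $N$ coefficients are nonnegative.

**Proposition 3** *Let $S$ be a small cell with set of heads $A$, and let $\hat S=\{x\mid\lambda_a(x)>0,\ a\in A\}$. Then $1_S=1_{\hat S}$ on $O$. Moreover, the span of the forms $\lambda_a$, $a\in A$, contains an $(|A|+1)$-light form that is nonnegative on $\hat S$.*

**Proof.** If $i\notin A$, then $v^i$ is the only generator with a nonzero $i$th coordinate. Thus $\lambda_i(x)=x_i/v^i_i$ is positive on $O$, which gives the first assertion.

Define

$$y(x)=\sum_{a\in A}x_a-\sum_{i\notin A}\frac{\sum_{a\in A}v^i_a}{v^i_i}\,x_i .$$

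Each $v^i$ is supported on $A\cup\{i\}$. Hence $y(v^i)=0$ for $i\notin A$, and $y(v^a)>0$ for $a\in A$. It follows that $y=\sum_{a\in A}y(v^a)\lambda_a$, which is nonnegative on $\hat S$.

For $i\notin A$, the coefficient of $x_i$ is negative unless $v^i$ is a multiple of $e^i$. This exception occurs at most once. □

### 2.4 Restriction to a face

A set $K$ of nodes is *closed* for $S$ if no arc leaves it. In that case the vectors $v^i$, $i\in K$, generate a cell $S^K$ in $\mathbb R^K$. Its graph is the subgraph induced on $K$, and it is small if $S$ is small. The projections of the other generators onto the remaining coordinates generate a cell $S/K$.

**Proposition 4** *Let $K\ne\emptyset$, and let $x\in\mathbb R^K$ and $\xi\in\mathbb R^{K^c}$ be generic positive vectors. For all sufficiently small $\eta>0$,*

$$1_S(x+\eta\xi)=\begin{cases}1_{S^K}(x)\,1_{S/K}(\xi)&\text{if $K$ is closed for $S$,}\\0&\text{otherwise.}\end{cases}$$

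*The second factor is read as $1$ if $K^c$ is empty.*

**Proof.** The face $S\cap\mathbb R^K$ is generated by the vectors $v^i$ supported on $K$, and their indices belong to $K$. If $K$ is not closed, there are fewer than $|K|$ of them. Then the generic point $x$ lies outside $S$, and so does a neighbourhood of it.

If $K$ is closed, the matrix of generators is block triangular. The forms $\lambda_i$, $i\in K$, restrict on $\mathbb R^K$ to the forms defining $S^K$. The other $\lambda_i$ vanish on $\mathbb R^K$ and define $S/K$. □

A linear identity between indicators of cells on $O$ holds at every point of $O$ outside finitely many hyperplanes. The points $x+\eta\xi$ avoid these hyperplanes. By fixing $\xi$, we can therefore restrict such an identity to the face $\mathbb R^K$.

The next statement is in the spirit of the random restrictions of circuit complexity [7].

**Proposition 5** *Put each index in $K$ independently with probability $\delta\le1/2$. For every cell $S$ and integer $t\ge0$, the probability that $K$ is closed and $S^K$ has more than $t$ heads is at most*

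$$\left(\frac{\delta}{1-\delta}\right)^{(t+1)/2}.$$

**Proof.** Let $K$ be closed. In the graph induced on $K$, consider the strongly connected components with no arc entering from another component. Let $G(K)$ consist of one node from each. Then $K$ is exactly the set of nodes reachable from $G(K)$ in the graph of $S$. Thus $K\mapsto G(K)$ is injective.

If a node of $G(K)$ is a head of $S^K$, its component contains a second node, which lies in $K\setminus G(K)$. Hence $S^K$ has at most $2|K\setminus G(K)|$ heads.

The probability of drawing $K$ equals that of drawing $G(K)$, multiplied by $(\delta/(1-\delta))^{|K\setminus G(K)|}$. Summing over the sets $K$ in question gives the result. □

## 3 Functions of few linear forms

We now show that the constant function is not a linear combination of indicators of small cells with few heads.

For a subspace $Y$ of linear forms on $\mathbb R^N$, let $Y^\perp$ be their common kernel. Let $\mathcal F(Y)$ be the vector space spanned by the indicators of the sets

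$$\{x\mid y_1(x)>0,\dots,y_s(x)>0\},\tag{1}$$

where $s\ge0$ and $y_1,\dots,y_s\in Y$ are linearly independent. Its elements are invariant under translation by $Y^\perp$. We write $\mathcal F$ when $Y$ consists of all forms.

Let $\mathcal F^-(Y)$ be the sum of the spaces $\mathcal F(Z)$ over the proper subspaces $Z\subset Y$. Choose a complement $V_Y$, so that

$$\mathcal F(Y)=\mathcal F^-(Y)\oplus V_Y .$$

In particular, $V_{\{0\}}$ consists of the constants.

### 3.1 Extension from a convex cone

The following is a version of the decomposition of Varchenko and Gelfand [17]; see [6] for its extension to cones. The sign changes in the proof are those used by Lawrence [11].

**Proposition 6** *The sum of the spaces $V_Y$ is direct. For every open convex cone $\Omega$ there is a linear map $E_\Omega:\mathcal F\to\mathcal F$ such that:*

1. *$E_\Omega g=g$ on $\Omega$;*
2. *$E_\Omega g=0$ whenever $g=0$ on $\Omega$;*
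3. *$E_\Omega\mathcal F(Y)\subseteq\mathcal F(Y)$ for every $Y$.*

**Proof.** For $\Omega=\emptyset$ take $E_\Omega=0$. Otherwise call $Y$ *visible* if $Y^\perp$ meets $\Omega$.

Suppose that $Y$ is not visible. By separation, some $y_0\in Y$ is negative on $\Omega$. Consider a generator (1) of $\mathcal F(Y)$. If $s<\dim Y$, it belongs to $\mathcal F^-(Y)$. If $s=\dim Y$, replacing any $y_j$ by $-y_j$ changes the generator into its negative modulo $\mathcal F^-(Y)$. Choose these signs so that $y_0$ is a nonnegative combination of the $y_j$. The resulting generator vanishes on $\Omega$. Thus every element of $\mathcal F(Y)$ agrees on $\Omega$ with an element of $\mathcal F^-(Y)$.

By induction on the dimension, for any $Y$, every $g\in\mathcal F(Y)$ agrees on $\Omega$ with a finite sum

$$\sum_Z v_Z,\qquad v_Z\in V_Z,\quad Z\subseteq Y\text{ visible}.\tag{2}$$

Next suppose that a nonempty finite sum of nonzero terms $v_Z\in V_Z$, with distinct visible $Z$, vanishes on $\Omega$. Let $Y$ have the largest dimension among these subspaces. Write all the terms using finitely many generators (1). Choose $p\in Y^\perp\cap\Omega$ so that every form used in them that does not belong to $Y$ is nonzero at $p$.

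Near $p$, each generator either vanishes or equals the generator defined by those of its forms that lie in $Y$. Hence, near $p$, the function $-v_Y$ is a sum of elements of the spaces $\mathcal F(Y\cap Z)$ with $Z\ne Y$. Translation by $-p$ and homogeneity extend this identity to all of $\mathbb R^N$. Each $Y\cap Z$ is a proper subspace of $Y$, so $v_Y\in\mathcal F^-(Y)$, a contradiction.

The sum (2) is therefore determined by the restriction of $g$ to $\Omega$, and we define it to be $E_\Omega g$. Taking $\Omega=\mathbb R^N$ proves directness. □

### 3.2 A doubling inequality

**Proposition 7** *Let $k\ge1$, and suppose that $1=\sum_j g_j$ on $O$, where the sum is finite, $g_j\in\mathcal F(Y_j)$ and $\dim Y_j\le t$. Suppose that each $g_j$ vanishes on $\{y_j<0\}$ for some $k$-light form $y_j\in Y_j$. Then $N\le2^tk$.*

**Proof.** Assume $N>2^tk$. Say that $g\in\mathcal F(Y)$ is *$\ell$-light in $Y$* if it vanishes on a set

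$$\Omega=\{x\in O\mid y(x)<0\text{ for all }y\in\mathcal Y\},\tag{3}$$

where $\mathcal Y$ is a finite set of $\ell$-light forms in $Y$. Such functions are closed under addition, by taking the union of their sets $\mathcal Y$.

Let $H(c,\ell)$ be the following statement:

> On $O$ we have $1=\sum_Y g_Y$, where $Y$ ranges over finitely many distinct $c$-dimensional subspaces and $g_Y$ is $\ell$-light in $Y$.

Enlarging the $Y_j$ and collecting terms gives $H(t,k)$. We prove that $H(c,\ell)$ implies $H(c-1,2\ell)$ for $c\ge1$.

*Lowering the dimension.* By Proposition 6, $\sum_Y E_Og_Y=1$ on $\mathbb R^N$. For a given $Y$ in this sum, only $E_Og_Y$ can have a component in $V_Y$. That component must be zero. Hence, on $O$,

$$g_Y=\sum_Z h_Z,\qquad h_Z\in\mathcal F(Z),$$

where $Z$ ranges over finitely many subspaces of $Y$ of dimension $c-1$.

Let $\Omega$ be the set (3) for $g_Y$. Since $\sum_Z h_Z$ vanishes on $\Omega$, we have $\sum_Z E_\Omega h_Z=0$. Therefore the functions

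$$h'_Z=h_Z-E_\Omega h_Z\in\mathcal F(Z)$$

still sum to $g_Y$ on $O$. Each of them vanishes on $\Omega$ and, by translation invariance, on $\Omega+Z^\perp$.

*Controlling lightness.* The open polyhedral cone $O+Y^\perp$ is described by inequalities $z<0$, for $z$ in a finite, possibly empty, set $\mathcal Z\subset Y$. These forms are negative on $O$, so their coefficients are nonpositive. We have

$$\Omega+Y^\perp=\{x\mid y(x)<0\text{ for all }y\in\mathcal Y\cup\mathcal Z\}.$$

Write $Z^\perp=Y^\perp+\mathbb Rw$, and eliminate the direction $w$ by the Fourier–Motzkin method. Then $\Omega+Z^\perp$ is described by finitely many inequalities $y'<0$. Each $y'$ belongs to $Z$ and is a positive combination of one or two members of $\mathcal Y\cup\mathcal Z$.

If only members of $\mathcal Z$ occur in $y'$, the inequality holds throughout $O$. Otherwise $y'$ is $2\ell$-light. Indeed, adding a nonpositive form preserves negative coefficients, and the sum of two forms has a negative coefficient wherever both do.

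Thus $h'_Z$ is $2\ell$-light in $Z$. Collecting the terms with the same $Z$ proves $H(c-1,2\ell)$.

After $t$ steps we obtain $H(0,2^tk)$. The zero form is not $2^tk$-light, so the set $\mathcal Y$ in (3) is now empty. The constant $1$ must then vanish on $O$, a contradiction. □

## 4 Separation result

For large $N$, let $t$ be the largest integer such that $2^t(t+1)<\sqrt N/2$. Then $t=(1/2-o(1))\log_2N$. Put

$$b(N)=\tfrac12N^{(t+1)/4}=N^{(1/8-o(1))\log_2N}.$$

Both theorems of this section follow from one statement.

**Proposition 8** *Let $N$ be sufficiently large and let $r\ge1$ be arbitrary. Let $\varphi$ be either the constant $1$ or the indicator of the cone over $Q_n$. Suppose that*

$$\prod_{j=1}^r\varphi(x^j)=\sum_{l=1}^Mc_l\prod_{j=1}^r1_{S_{lj}}(x^j)\qquad\text{on }O^r,\tag{4}$$

*where the $c_l$ are real numbers and the $S_{lj}$ are small cells. Then $M\ge b(N)^r$.*

**Proof.** Let $K$ be a set of at least $\sqrt N/2$ indices. On the positive orthant of $\mathbb R^K$, consider the indicators of small cells with at most $t$ heads. Propositions 3 and 7, applied in $\mathbb R^K$ with $k=t+1$, show that their span does not contain $1$. Hence there is a linear functional $\mu_K$, on functions on this orthant, that vanishes on all of them and satisfies $\mu_K(1)=1$.

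The restriction $\varphi_K$ of $\varphi$ to this face is either $1$, or $1$ minus the indicators of the corner cells

$$\Bigl\{x\ge0\Bigm| x_a\ge(1-\varepsilon)\sum_{i\in K}x_i\Bigr\},\qquad a\in K.$$

Each corner cell is small and has one head. In both cases, $\mu_K(\varphi_K)=1$.

Now let $K_1,\dots,K_r$ each have at least $\sqrt N/2$ elements. Using Proposition 4, restrict the $j$th variable of (4) to $\mathbb R^{K_j}$, for every $j$. Then apply $\mu_{K_1}\otimes\dots\otimes\mu_{K_r}$. The left-hand side gives $1$, so some term on the right gives a nonzero value. For that index $l$,

$$K_j\text{ is closed for }S_{lj}\text{ and }S_{lj}^{K_j}\text{ has more than }t\text{ heads, for every }j.\tag{5}$$

Finally, draw the $K_j$ independently as in Proposition 5, with $\delta=1/(1+\sqrt N)$. For large $N$, Chebyshev's inequality shows that each has at least $\sqrt N/2$ elements with probability at least $1/2$. For a fixed $l$, the event (5) has probability at most $N^{-r(t+1)/4}$. Therefore

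$$2^{-r}\le M\,N^{-r(t+1)/4}.\qquad\square$$

**Theorem 1** *For sufficiently large $n$, every partition of an $n$-simplex into simplices, none of which contains two of its vertices, has at least $b(n+1)$ members. In particular, this holds for every partition of a regular simplex into simplices of strictly smaller diameter.*

**Proof.** Map the simplex affinely onto $\Delta$, and apply Proposition 8 with $r=1$ and $\varphi=1$. □

By contrast, the $n+1$ simplices $\{x\in\Delta\mid x_a\ge1/N\}$ cover $\Delta$ and have smaller diameter.

Let $Q_n^{*r}$ denote the join of $r$ copies of $Q_n$. It has dimension $rN-1$, and its cone in $\mathbb R^{rN}$ is the product of $r$ copies of the cone over $Q_n$.

**Theorem 2** *For sufficiently large $n$ and every $r\ge1$,*

$$C(Q_n^{*r})\le\bigl(n(n+1)\bigr)^r,\qquad D(Q_n^{*r})\ge b(n+1)^r.$$

*In particular, $D(Q_n)\ge n^{(1/8-o(1))\log_2n}$.*

**Proof.** Joining the simplices of Proposition 2 in all possible ways gives the first inequality.

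A partition into $M$ simplices expresses the indicator of the product cone as a sum of $M$ indicators of cells in $\mathbb R^{rN}$. Apply Proposition 4 with $K$ equal to the first block of $N$ coordinates. Every term either vanishes or becomes a product $1_{S^K}1_{S/K}$. Here $S^K$ lies in the first factor of the product cone, and $S/K$ lies in the product of the others. The indicator of the product cone itself is unaffected by the scaling by $\eta$.

Repeating this for the remaining blocks gives an identity (4) with at most $M$ terms. All its cells lie in the cone over $Q_n$, so they are small. Proposition 8 applies. □

Fixing a large $n$ and letting $r$ grow makes $D/C$ exponential in the dimension.

By Proposition 1, the bound on $D(Q_n)$ is also a bound for algorithms. For suitable concave objectives on $Q_n$, an algorithm that partitions a given initial simplex and discards simplices only by the bound $\alpha$ must generate superpolynomially many simplices. This holds for every subdivision rule and every fixed tolerance, although $n(n+1)$ overlapping simplices prove optimality.

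## 5 Triangulations

For face-to-face partitions the gap can be bounded on both sides. For $2\le q\le n$ and $s\ge1$, let $P_q(s)\subset\mathbb R^N$ be the convex hull of all permutations of

$$(s^{q-1},\dots,s,1,0,\dots,0).$$

The polytope $P_2(N)$ is a multiple of $Q_n$.

**Theorem 3**

*(i) If an $n$-polytope $P$ is a union of $M$ simplices, it has a triangulation using only its extreme points with at most $2M(\ln(NM))^n$ simplices.*

*(ii) We have $C(P_q(N))\le(q+1)N^{2q}$ and $T(P_q(N))\ge q^{N/2-q}$.*

*(iii) Let $\tau(n,M)$ be the largest value of $T(P)$ over $n$-polytopes with $C(P)\le M$. As $n\to\infty$, uniformly for $(\ln n)^2\le\ln M\le n$,*

$$(\ln M)^{(1/4-o(1))n}\le\tau(n,M)\le(\ln M)^{(1+o(1))n}.$$

**Proof.** *(i)* Consider a flag $F_0\subset\dots\subset F_n=P$ of faces, with $\dim F_j=j$. Intersect the cover successively with $F_n,F_{n-1},\dots,F_0$. At each step discard the intersections that are not full-dimensional in the current face. The others still cover that face.

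Some simplex $S$ of the cover therefore satisfies $\dim(S\cap F_j)=j$ for all $j$. These intersections form a flag of $S$ that determines the flag of $P$. Hence $P$ has at most $N!\,M$ flags. It also has at most $NM$ vertices.

Order the vertices of $P$ uniformly at random and take the pulling triangulation [5]. Its simplices correspond to the flags in which, for every $j\ge1$, the first vertex of $F_j$ is not in $F_{j-1}$. Let $m_j$ be the number of vertices of $F_j$. The $j$th event has probability $1-m_{j-1}/m_j$ and is independent of the order induced on $F_{j-1}$. A flag is thus used with probability

$$\prod_{j=1}^n\Bigl(1-\frac{m_{j-1}}{m_j}\Bigr)\le\prod_{j=1}^n\ln\frac{m_j}{m_{j-1}}\le\Bigl(\frac{\ln(NM)}{n}\Bigr)^n.$$

Summing over flags and using $N!\le2n^n$ proves (i).

*(ii), the cover.* Let $w=(N^{q-1},\dots,1,0,\dots,0)$ and $\sigma_j=\sum_{l>j}w_l$. Then $\sigma_{j-1}\ge N\sigma_j$. By Rado's theorem [15], a vector $x$ is a convex combination of permutations of $w$ if and only if

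$$\sum_ix_i=\sigma_0,\qquad\sum_{i\notin I}x_i\ge\sigma_{|I|}\quad\text{for all }I.\tag{6}$$

In particular, the $j$th largest coordinate of such an $x$ is at least $\sigma_{j-1}/N\ge\sigma_j$.

Let $A$ index the $q$ largest coordinates of $x$. Replace the other coordinates by their sum $x_*$, obtaining $\bar x\in\mathbb R^{q+1}$. This vector also satisfies (6). For $I\subseteq A$ the inequality is inherited from $x$. If $*\in I$ and $|I|=j\le q$, then $A\setminus I$ contains one of the $j$ largest coordinates.

Hence $\bar x$ lies in the permutohedron of $(w_1,\dots,w_q,0)$. This simple polytope has $(q+1)!\,q!$ flags, so a fixed pulling triangulation of it has at most that many simplices. Write $\bar x=\sum_{l=0}^q\beta_lu^l$ as a convex combination of the vertices of one of them.

For $i\notin A$, let $u^{li}$ agree with $u^l$ on $A$, have the value $u^l_*$ in coordinate $i$, and vanish elsewhere. It is a vertex of $P_q(N)$. The north-west corner rule gives a nonnegative matrix $(z_{li})$ with row sums $\beta_lu^l_*$ and column sums $x_i$. Its support lies on one of $\binom{N-1}{q}$ monotone paths, each with $N$ entries.

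Give $u^{li}$ the weight $z_{li}/u^l_*$. If $u^l_*=0$, put the weight $\beta_l$ on any entry of the path in row $l$. This expresses $x$ as a convex combination of the vertices indexed by the path. The number of vertex sets that can occur is at most

$$\binom Nq(q+1)!\,q!\binom{N-1}{q}\le(q+1)N^{2q}.$$

Those with lower-dimensional convex hull can be discarded.

*(ii), the triangulation.* We use the labelling argument of [3, 4], followed by a deformation. The polytopes $P_q(s)$, $s>1$, have the same normal fan, so their faces correspond.

Take a triangulation of $P_q(N)$ with $L$ simplices. Label each of its vertices by an extreme point of the smallest face containing it. Send it to the corresponding extreme point of $P_q(s)$, and extend affinely on each simplex. This continuous map sends every face into the corresponding face, so it has degree $\pm1$ and is onto.

Letting $s\to1$ shows that the hypersimplex $P_q(1)$ is covered by at most $L$ simplices whose vertices are $0/1$ vectors with $q$ ones. Measure volume in units of the volume of $\Delta$. Each such simplex has volume $|\det|/q\le q^{N/2-1}$, by Hadamard's inequality.

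The volume of $P_q(1)$ is the Eulerian number $a(n,q-1)$, which counts permutations of $n$ elements with $q-1$ descents [16]. The Eulerian recurrence gives $a(n,q-1)\ge q\,a(n-1,q-1)$, and $a(q,q-1)=1$. Therefore

$$L\ge q^{n-q}/q^{N/2-1}=q^{N/2-q}.$$

*(iii)* The upper bound follows from (i). For the lower bound, take $q=\lfloor\ln M/(3\ln N)\rfloor$ in (ii). Then $(q+1)N^{2q}\le M$, $q=o(n)$, and $\ln q\ge(1/2-o(1))\ln\ln M$. □

## 6 Conclusion

Overlap can save a superpolynomial factor over every simplicial partition. This already happens for a polytope with $2n+2$ facets and a cover that uses only extreme points. For triangulations, Theorem 3 gives the largest possible gap up to a constant factor in the exponent, in the range of cover sizes stated there.

We have not determined the order of $D(Q_n)$. Repeatedly bisecting an original edge of $\Delta$ and then cutting off the corners gives $D(Q_n)\le n2^n$. Theorem 3 gives an exponential lower bound only for triangulations. We expect $D(Q_n)$ to be exponential as well, but our lower bound for arbitrary partitions is quasi-polynomial.
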